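# Coalescing knots and spurious corners in Gaussian free knot spline regression

Claude

*Autonomous unpublished manuscript*

**Abstract**

Stone and Huang (J. Statist. Plann. Inference 108 (2002) 219) select the knots of a spline of order $m$ by maximum likelihood, subject to a mesh ratio bound that allows $m-1$ knots to coincide. We ask whether the selected knots do coincide. The setting is univariate regression with normal errors and a continuous positive design density, with $m\ge3$, any ratio bound greater than one, and a dimension $N\to\infty$ such that $N^2/n\to0$. Suppose the local polynomial approximation error of the regression function is $O(\sqrt{N/n})$. Then, for every global maximizer, the proportion of knots of multiplicity $m-1$ is bounded away from zero in probability, and the number of corners in the fitted curve is of order $N$. With probability tending to one, no maximizer over distinct knots exists. This applies to every $m$ times continuously differentiable regression function when $N\asymp n^{1/(2m+1)}$. That order is a threshold: if $N=o(n^{1/(2m+1)})$, the $m$th derivative has no zeros, and the ratio bound is large enough, then the proportion of multiple knots tends to zero in probability.

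*MSC:* primary 62G08; secondary 41A15, 62G20

*Keywords:* Free knot splines; Multiple knots; Mesh ratio; Maximum likelihood; Lethargy; Knot insertion; Optimal quadrature

## 1. Introduction

Free knot splines let the data decide where the polynomial pieces of an estimate should meet. Stone and Huang (2002) obtained rates of convergence for such estimates when the knots are chosen by maximum likelihood from a compact set $\Gamma$. For splines of order $m$, this set is defined by requiring the distances $\gamma_{j+m-1}-\gamma_j$ to be comparable with one another. It therefore contains knots of multiplicity up to $m-1$, at which a spline can have a corner, that is, a jump in its first derivative. The rates do not reveal where in $\Gamma$ the selected sequence lies. If the unknown function is smooth, does maximum likelihood use the multiple knots?

Coalescing knots are familiar as a numerical difficulty. By the lethargy theorem of Jupp (1975, 1978), the residual sum of squares has zero normal derivative on the faces where two knots coincide, so descent algorithms can stall there. Jupp used a transformation that sends these faces to infinity, and Lindstrom (1999) used a penalty; see also Kovács and Fekete (2019). The lethargy theorem does not locate the global optimum, however. Nor do risk bounds such as those of Shen et al. (2022). We know of no earlier result on the frequency of multiple knots in the global maximum likelihood estimate.

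In this paper we answer the question for univariate regression with normal errors and $m\ge3$, under the design and growth requirements of Condition 2.1. Let $N$ be the dimension of the spline spaces. We show that if the approximation error is at most of the order $\sqrt{N/n}$ of the estimation error, then a positive proportion of the selected knots have the largest permitted multiplicity. The knots coincide exactly, and they do so for every ratio bound greater than one. Thus the number of corners in a cubic spline fit is of order $N$, even when the regression function is zero. For an $m$ times continuously differentiable function, this happens whenever $N\gtrsim n^{1/(2m+1)}$, which includes the rate-optimal choice. We also show that multiple knots have vanishing proportion when $N$ is of smaller order, provided that the $m$th derivative has no zeros and the ratio bound accommodates the optimal knot density.

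The proof of the first result has two parts. First, in a positive proportion of short windows the noise resembles a large spline with corners. Moving knots into such a window has a bounded cost, although the mesh ratio and the number of knots are global constraints, so the maximizer must place a tight cluster of knots there. Local modification arguments of this kind are standard in percolation theory; see Newman and Schulman (1981). Second, the cluster must have width zero. By knot insertion (cf. Boehm, 1980), a spline with a slightly rounded corner lies on a segment joining two other splines in the model. We show that a least squares fit is unlikely to lie on such a segment, using a quantitative form of the almost everywhere differentiability of metric projections (cf. Asplund, 1973). The second result rests on the optimal quadrature theorems of Zhensykbaev (1977, 1978).

The results are stated in Section 2. Section 3 collects the deterministic facts about splines, and Section 4 gives the probabilistic arguments. The lemmas of Section 3 are proved in Appendix A.

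As for notation, $a_n\lesssim b_n$ means that $a_n=O(b_n)$, and $a_n\asymp b_n$ means that each is of the order of the other. We write $|I|$ for the length of $I$, $\operatorname{Var}u$ for total variation, and $[t_1,\dots,t_k]$ for a divided difference in the variable $t$. The letters $C$ and $c$ denote positive constants that may change from line to line. They may depend on the fixed quantities in the hypotheses, but not on $n$, the knots, or the auxiliary parameters $z,\lambda,\varepsilon,\beta,A,\tau,\theta$. Assertions are made for sufficiently large $n$, where the threshold may depend on $\varepsilon,\beta,A,\tau,\theta$.

## 2. Main results

### 2.1. Setup and statement of results

Fix an integer $m\ge3$ and a number $M>1$, and set $k=m-1$. Consider knots $0<\gamma_1\le\dots\le\gamma_J<1$, with $\gamma_j=0$ for $j\le0$ and $\gamma_j=1$ for $j>J$. The intervals $[\gamma_j,\gamma_{j+k}]$, $1-k\le j\le J$, and also their lengths, are called the *spans* of $\gamma$. Let $\Gamma$ be the set of sequences such that

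$$\max_j(\gamma_{j+k}-\gamma_j)\le M\min_j(\gamma_{j+k}-\gamma_j).\tag{2.1}$$

This is condition (3.1) of Stone and Huang (2002). Let $\mathbb G_\gamma$ be the space of splines of order $m$ with knots $\gamma$. Its dimension is $N=J+m$.

**Condition 2.1.** The pairs $(X_i,Y_i)$, $1\le i\le n$, are independent copies of $(X,\eta(X)+\sigma Z)$. Here $\eta$ is continuous, $\sigma>0$, $Z$ is standard normal and independent of $X$, and $X$ has a continuous positive density $f$ on $[0,1]$. Moreover, $N\to\infty$ and $N^2/n\to0$.

A *maximum likelihood estimate* is any pair $(\hat\gamma,\hat\eta)$ that minimizes $\sum_i[Y_i-g(X_i)]^2$ over $\gamma\in\Gamma$ and $g\in\mathbb G_\gamma$. One exists with probability tending to one. We do not assume uniqueness.

Let $\omega_n$ be the supremum, over intervals $I\subset[0,1]$ of length $1/N$, of the uniform distance on $I$ from $\eta$ to the polynomials of degree less than $m$.

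**Condition 2.2.** $\omega_n\lesssim\sqrt{N/n}$.

If $\eta\in C^m[0,1]$, then $\omega_n\lesssim N^{-m}$, so Condition 2.2 holds when $N\gtrsim n^{1/(2m+1)}$.

**Theorem 2.1 (Corners).** *Suppose Conditions 2.1 and 2.2 hold. Let $I\subset[0,1]$ be an interval of positive length, and let $\varepsilon>0$. There is a number $c_*>0$ such that, for $n$ sufficiently large, the following holds with probability at least $1-\varepsilon$. Every maximum likelihood estimate has at least $c_*N$ distinct knots in $I$ that have multiplicity $m-1$ and at which $\hat\eta'$ jumps by at least $c_*N\sqrt{N/n}$ in absolute value.*

**Theorem 2.2 (Fewer knots).** *Suppose Condition 2.1 holds, $\eta\in C^m[0,1]$, and $\eta^{(m)}$ has no zeros. Set $\phi=[f\cdot(\eta^{(m)})^2]^{1/(2m+1)}$, and suppose that $M>\max\phi/\min\phi$. If $N=o(n^{1/(2m+1)})$, then the number of indices $j$ for which $\hat\gamma_j$ is a multiple knot is $o_P(N)$, uniformly over all maximum likelihood estimates.*

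For functions as in Theorem 2.2, therefore, multiple knots begin to occur in positive proportion exactly at the order $n^{1/(2m+1)}$.

**Corollary 2.1.** *Under Conditions 2.1 and 2.2, with probability tending to one, the likelihood does not attain its supremum over the splines whose knots are distinct and satisfy (2.1).*

**Corollary 2.2.** *Suppose Condition 2.1 holds, $\eta\in C^m[0,1]$, and $N\asymp n^{1/(2m+1)}$. Then*

$$\int_0^1(\hat\eta^{(j)}-\eta^{(j)})^2=O_P\big(n^{-2(m-j)/(2m+1)}\big),\qquad j=0,1.$$

*With probability tending to one, however, the distributional second derivative of $\hat\eta$ is not a function.*

Thus the optimal rates of Stone (1982) for derivatives stop at the first derivative, however large $m$ is. The constant $c_*$ produced by our proof is very small, and we do not determine the actual proportion of corners. We also do not treat other likelihoods or tensor products.

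### 2.2. A change of scale

Set $L=(J+k)/k$, so that $L\asymp N$. From now on, unless stated otherwise, we stretch $[0,1]$ to $[0,L]$ and multiply the responses, $\eta$, and all splines by $\sigma^{-1}\sqrt{n/L}$. The spans of any $\gamma\in\Gamma$ then have mean one.

Let $\nu$ put mass $L/n$ at each point $LX_i$, and let $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ refer to $L_2(\nu)$. The data vector is $y=\eta+e$ where, given the design, $e$ is a standard normal vector in $L_2(\nu)$. Let $P_\gamma$ be the orthogonal projection onto $\mathbb G_\gamma$, and set $R_\gamma(y)=\|y-P_\gamma y\|^2$.

Taking the supremum over intervals, we have

$$\Delta_n=\sup_I\Big|\nu(I)-\int_If(x/L)\,dx\Big|=O_P(Ln^{-1/2})=o_P(1).$$

We may therefore condition on the design and assume that $\Delta_n$ is bounded by a fixed sequence tending to zero. If $u$ is supported within a fixed distance of $z$, integration by parts gives

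$$\int u\,d\nu=f(z/L)\int u\,dx+o(\|u\|_\infty+\operatorname{Var}u),\tag{2.2}$$

uniformly in $u$ and $z$.

Let $a=a_n\ge1$ be an upper bound for the rescaled value of $\omega_n$. Under Condition 2.2 we take $a$ bounded. By comparing approximating polynomials on overlapping intervals, we obtain for each $z$ a polynomial $\pi_z$ of degree less than $m$ such that $|\eta-\pi_z|\le Ca$ within any fixed distance of $z$.

## 3. Free knot splines under local modification

Let $1/M\le\delta\le1$. A knot sequence on $[0,L]$, with any number of knots, is *$\delta$-admissible* if its spans lie in $[\delta,M\delta]$. It is *admissible* if this holds for some such $\delta$. Thus $\Gamma$ consists of the admissible sequences with $J$ knots. If the spans that meet an interval $I$ have lengths in $[l_1,l_2]$, then counting each residue class of indices modulo $k$ gives

$$k|I|/l_2-3k\le\#\{\text{knots in }I\}\le k|I|/l_1+3k.\tag{3.1}$$

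**Lemma 3.1.** *There are constants $c_0\ge3k$, $c_1\ge1$ and $\ell_0\ge4$ with the following properties.*

(i) *Let $\gamma$ be $\delta$-admissible, let $I\subset[0,L]$ be an interval with $|I|\ge\ell_0$, and let $q$ be an integer with $k|I|/(M\delta)+c_0\le q\le k|I|/\delta-c_0$. Some $\delta$-admissible sequence agrees with $\gamma$ outside $I$ and has $q$ knots in $I$.*

(ii) *Let $\gamma$ be $\delta$-admissible, $\lambda\in[\delta,M\delta]$, and $I=[z-\ell_0,z+\ell_0]\subset[0,L]$. Some $\delta$-admissible sequence agrees with $\gamma$ outside $I$ and has $k$-fold knots at $z+i\lambda$, $|i|\le2$. The number of knots changes by at most $c_1$.*

(iii) *Let all spans of $\gamma$ be at most $M$. Mark some spans, including all those outside $[\delta,M\delta]$, and let $U$ be the set of points within $\ell_0$ of a marked span. Some $\delta$-admissible sequence agrees with $\gamma$ outside $U$.*

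Applying (iii) and then (i) to equally spaced knots, with $\delta=M^{-1/2}$, shows that $\Gamma$ is nonempty for large $J$.

Let $B_j$ be the normalized B-splines of $\mathbb G_\gamma$, and set $W_z=[z-4,z+4]\cap[0,L]$. For $g\in\mathbb G_\gamma$, let $|g|_z$ be the largest absolute coefficient of a B-spline whose support meets $W_z$.

**Lemma 3.2.** *Let $\gamma$ be admissible and $g\in\mathbb G_\gamma$. On $W_z$, each of $|g|$, $|g'|$ and $\operatorname{Var}g'$ is at most $C|g|_z$. If $(x-r,x+r)\subset W_z$ contains fewer than $k$ knots, then $g'$ is Lipschitz on $(x-r/2,x+r/2)$ with constant $C|g|_z/r$.*

For $v\in L_2(\nu)$, let $w_i(v)$ be the supremum of $|\int_Iv\,d\nu|$ over the subintervals $I$ of the *cell* $[i-1,i)$. With $\rho$ as in the next lemma, set

$$K(x;v)=a+\sum_i\rho^{|x-i|}w_i(v).$$

Note that $1\le K(x';v)\le\rho^{-|x-x'|}K(x;v)$.

**Lemma 3.3.** *There is a constant $\rho\in(0,1)$ such that the following hold for all admissible $\gamma,\gamma'$ and all $v$.*

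(i) *The Gram matrix of the $B_j$ is nonsingular, $\|P_\gamma v\|^2\le C\sum_j\langle v,B_j\rangle^2$, and*

$$|P_\gamma v|_z\le C\sum_j\rho^{\operatorname{dist}(z,\operatorname{supp}B_j)}|\langle v,B_j\rangle|.$$

(ii) $|P_\gamma(\eta+v)-\pi_z|_z\le CK(z;v)$.

(iii) *If $\gamma$ and $\gamma'$ agree outside a union $U$ of intervals of length at least one, then*

$$|R_\gamma(\eta+v)-R_{\gamma'}(\eta+v)|\le C\int_UK(x;v)^2\,dx.$$

By (i) and (A.16) of Stone and Huang (2002), $R_\gamma(y)$ is continuous on the compact set $\Gamma$. Its minimum is therefore attained.

A *center* is an integer $z\in[\ell_0,L-\ell_0]$. For a center $z$ and $1/M\le\lambda<2$, set

$$s(x)=\sum_{i=-1}^1\big(1-|x-z-i\lambda|/\lambda\big)_+^k.$$

The derivative of $s$ jumps by $-2k/\lambda$ at $z-\lambda$, $z$ and $z+\lambda$. Also, $s$ belongs to the spline space produced by Lemma 3.1(ii). Set $\kappa=\min(M,2)^{1/3}$, and fix $\zeta>0$ such that

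$$2\zeta<\min\{(\kappa-1)/M,\ M^{-1/4}-M^{-1/2}\}.\tag{3.2}$$

**Lemma 3.4.** *There is a constant $c_2>0$ such that if $\gamma$ is admissible and $\|s-P_\gamma s\|<c_2$, then each interval $(z+i\lambda-\zeta,z+i\lambda+\zeta)$, $|i|\le1$, contains at least $k$ knots.*

The next lemma says that a slightly rounded corner lies between two splines having the same number of knots.

**Lemma 3.5.** *There is a constant $\varepsilon_0>0$ with the following property. Let $\gamma$ have consecutive knots $t_-<t_1\le\dots\le t_k<t_+$ with $|t_i-z|\le\varepsilon_0$, $t_-\le z-\lambda/2$ and $t_+\ge z+\lambda/2$. Let $g\in\mathbb G_\gamma$ satisfy $\int_{W_z}(g-s)^2dx\le\varepsilon_0$.*

(i) *If $t_1=t_k$, then $|g'(t_1+)-g'(t_1-)|\ge1$.*

(ii) *If $t_1<t_k$, let $u=(t_1+t_k)/2$, and let $S$ be the normalized B-spline with knots $t_1,\dots,t_k,u,t_+$. There are numbers $b_1,b_k$, with $b_1b_k<0$ and $|b_i|\le C(t_k-t_1)$, such that $g+b_iS$ is a spline on the sequence obtained from $\gamma$ by replacing one copy of $t_i$ with $u$, for $i=1,k$.*

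The last lemma is stated on the original scale. Let $\mathcal B_m$ be the Bernoulli polynomial of degree $m$, and set

$$D_m=\int_0^1\Big(\frac{\mathcal B_m}{m!}\Big)^2,\qquad \mathcal E(g)=\int_0^1(\eta-g)^2f,\qquad\mathcal E_J=D_mJ^{-2m}\Big(\int_0^1\phi\Big)^{2m+1}.$$

Let $J'(\gamma)$ be the sum of $\lceil r/2\rceil$ over the multiplicities $r$ of the distinct knots of $\gamma$.

**Lemma 3.6.** *Let $\eta$, $f$ and $M$ be as in Theorem 2.2, and let $J\to\infty$.*

(i) *There are $\gamma^*\in\Gamma$ and $g^*\in\mathbb G_{\gamma^*}$ with $\|\eta-g^*\|_\infty\lesssim J^{-m}$ and $\mathcal E(g^*)\le(1+o(1))\mathcal E_J$.*

(ii) *Uniformly over $\gamma\in\Gamma$ and $g\in\mathbb G_\gamma$, we have $\mathcal E(g)\ge(1-o(1))[J/J'(\gamma)]^{2m}\mathcal E_J$.*

Apart from the constraint (2.1), part (i) is the construction of Barrow and Smith (1978); see also Agarwal and Studden (1980).

## 4. Proofs of the main results

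Conditions 2.1 and 2.2 are in force in Sections 4.1–4.3.

### 4.1. Preliminary lemmas

**Lemma 4.1 (Quadratic growth).** *Let $\mathcal M$ be a subset of a Euclidean space in which every point has a nearest point of $\mathcal M$. Let $\psi$ be a unit vector, $y_\xi=y_0+\xi\psi$, and $H>0$. Suppose the values $\langle\hat g,\psi\rangle$, for all points $\hat g\in\mathcal M$ nearest to some $y_\xi$ with $|\xi|\le2$, lie in an interval of length $D$. Then, for $\xi\in[-1,1]$ outside a set of measure at most $6D/H$, every nearest point $\hat g$ to $y_\xi$ satisfies*

$$\|y_\xi-g\|^2-\|y_\xi-\hat g\|^2\ge H^{-1}\langle g-\hat g,\psi\rangle^2\quad\text{for }g\in\mathcal M\text{ with }|\langle g-\hat g,\psi\rangle|\le H.\tag{4.1}$$

**Proof.** The function $\Phi(\xi)=\max_{g\in\mathcal M}\{\langle y_\xi,g\rangle-\|g\|^2/2\}$ is convex, and $\langle\hat g,\psi\rangle$ is a subgradient at $\xi$. Hence the measure $\Phi''$ has mass at most $D$ on $(-2,2)$. By the Hardy–Littlewood maximal inequality, outside a set of measure at most $6D/H$ we have $\Phi''([\xi-r,\xi+r])\le Hr$ for $0<r<1$. At such a point $\Phi$ is differentiable, and for $|r|\le1$,

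$$\langle y_\xi,g\rangle-\|g\|^2/2+r\langle g,\psi\rangle\le\Phi(\xi+r)\le\Phi(\xi)+r\langle\hat g,\psi\rangle+Hr^2/2.$$

Take $r=\langle g-\hat g,\psi\rangle/H$. □

Fix smooth functions $F_0,F_1$ supported in $[-1,1]$, with $F_0$ even, $F_0(0)=-1$, $F_1$ odd, and $F_1'(0)=1$. For a center $z$ and small $\theta>0$, set

$$\chi(x)=\theta^{-6}F_0''\Big(\frac{x-z}{\theta^3}\Big),\qquad\psi_0(x)=\theta^{-1/2}F_1''\Big(\frac{x-z}{\theta}\Big),\qquad\psi=\frac{\psi_0}{\|\psi_0\|}.$$

By (2.2), $c\le\|\psi_0\|\le C$. Let $g\in\mathbb G_\gamma$ with $\gamma$ admissible. Using (2.2) and integrating by parts twice, we get

$$\langle g,\chi\rangle=f(z/L)\int F_0\Big(\frac{x-z}{\theta^3}\Big)dg'(x)+o(|g|_z).\tag{4.2}$$

The same calculation applies to $\psi$, and with $s$ in place of $g$. By Lemma 3.2, for small $\theta$ and some constant $c_3>0$,

$$|\langle g,\chi\rangle|\le C|g|_z,\qquad|\langle g,\psi\rangle|\le C\theta^{3/2}|g|_z,\qquad c_3\le\langle s,\chi\rangle\le C.\tag{4.3}$$

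Lemma 3.3(i) now gives

$$|P_\gamma s|_z+|P_\gamma\chi|_z+\|P_\gamma\chi\|\le C.\tag{4.4}$$

We will look for windows in which the noise resembles

$$h=As+\tau\chi,\qquad A\ge1,\quad0\le\tau\le A.$$

**Lemma 4.2.** *Let $\gamma,\gamma',U$ be as in Lemma 3.3(iii), suppose that $s\in\mathbb G_{\gamma'}$, and set $v=e-h$. Then*

$$R_\gamma(y)-R_{\gamma'}(y)\ge A^2\|s-P_\gamma s\|^2+2A\tau\langle s-P_\gamma s,\chi\rangle-C\Big(AK(z;v)+\tau^2+\int_UK(x;v)^2dx\Big).$$

**Proof.** Put $\tilde y=\eta+v$, so that $y=\tilde y+h$. Then

$$R_\gamma(y)=R_\gamma(\tilde y)+2\langle\tilde y-\pi_z,h\rangle-2\langle P_\gamma\tilde y-\pi_z,h\rangle+\|h-P_\gamma h\|^2.$$

The second term does not depend on $\gamma$. The third is $O(AK(z;v))$ by Lemma 3.3(ii) and (4.3). The last equals

$$A^2\|s-P_\gamma s\|^2+2A\tau\langle s-P_\gamma s,\chi\rangle+\tau^2\|\chi\|^2-\tau^2\|P_\gamma\chi\|^2.$$

Subtract the same expansion for $\gamma'$, and use $P_{\gamma'}s=s$, (4.4) and Lemma 3.3(iii). □

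Fix $\varepsilon\in(0,1)$. Each $w_i(e)$ is at most twice the largest absolute partial sum of independent centered normal variables whose total variance is bounded. By Doob's inequality, $Ew_i(e)^4\le C$. Hence, with probability at least $1-\varepsilon$,

$$\int_0^LK(x;e)^4dx\le CL/\varepsilon.\tag{4.5}$$

For a center $z$, write $e-h=e^\circ+\xi\psi$ with $e^\circ\perp\psi$. Let $K_0$ be a large constant. Call $z$ *primed* if $|\xi|\le1$ and $w_i(e^\circ)\le K_0$ for the eight cells in $W_z$. Call $z$ *clean* if the sum of $\rho^{|z-i|}w_i(e)$ over the remaining cells is at most $K_0/\varepsilon$. On those cells $e=e^\circ$.

**Lemma 4.3.** *Fix $\lambda,A,\tau,\theta$. For a suitable constant $K_0$, the following hold.*

(i) *Each center is primed with probability at least $\alpha=\alpha(A,\tau,\theta)>0$. Given that it is primed, it is clean with probability at least $1-\varepsilon$.*

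(ii) *Given $e^\circ$ and that $z$ is primed, $\xi$ has a density bounded by one.*

(iii) *If $z$ is primed and clean, then $K(z;e^\circ+r\psi)\le C/\varepsilon$ for $|r|\le2$, and $K(x;e-h)\le CK(x;e)$ for all $x$.*

(iv) *Let $\mathcal Z$ be a set of centers at least eight apart, with $\#\mathcal Z\to\infty$. Let $G_z$ be events with $P(G_z\mid z\text{ primed})\ge1-2\varepsilon$. With probability at least $1-9\varepsilon$, at least $\alpha\,\#\mathcal Z/2$ of these centers are primed and satisfy $G_z$.*

**Proof.** The center is primed when $e-h$ lies in a certain symmetric set $T$. By the Cauchy–Schwarz inequality, $w_i(\psi)\le C$, so $P(e\in T)\ge1/2$ if $K_0$ is large. By symmetry,

$$P(e-h\in T)=\exp(-\|h\|^2/2)\,E[1_T(e)\cosh\langle e,h\rangle]\ge\tfrac12\exp(-\|h\|^2/2).$$

For fixed $A,\tau,\theta$, the norm $\|h\|$ is bounded. Being clean depends on other observations than being primed, so Markov's inequality completes the proof of (i).

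The variable $\xi$ is independent of $e^\circ$ and is normal with variance one. Its mean $-\langle h,\psi\rangle$ is $o(1)$ by (2.2), since $h$ is even and $\psi$ is odd about $z$. This gives (ii). Part (iii) follows from the definitions and $w_i(\psi)\le C$.

For (iv), the number of primed centers is a sum of independent indicators with mean $\mu\ge\alpha\,\#\mathcal Z$. It exceeds $3\mu/4$ with probability tending to one. The number of primed centers at which $G_z$ fails has mean at most $2\varepsilon\mu$, so it exceeds $\mu/4$ with probability at most $8\varepsilon$. □

### 4.2. Slack in the mesh constraint

If nearly all spans of $\hat\gamma$ were at one end of their permitted range, there might be no cheap way to move knots into a given window. The next lemma excludes this.

**Lemma 4.4.** *There is a number $K_1=K_1(\varepsilon)$ such that the following holds with probability at least $1-10\varepsilon$. Let $\hat\gamma$ be any minimizer of $R_\gamma(y)$ over $\Gamma$, and let $\delta$ be its smallest span. For every center $z$ and every $\lambda\in[\delta,M\delta]$ with $\lambda<2$, there is a $\gamma'\in\Gamma$ with $s\in\mathbb G_{\gamma'}$ that agrees with $\hat\gamma$ outside $[z-\ell_0,z+\ell_0]\cup V$. Here $V$ is a union of two intervals of length at least one, and $\int_VK(x;e)^2dx\le K_1$.*

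**Proof.** *Step 1.* We show that, for some $\beta=\beta(\varepsilon)\in(0,1)$, with probability at least $1-10\varepsilon$, (4.5) holds and every minimizer satisfies

$$\delta\le1-\beta\quad\text{and}\quad M\delta\ge1+\beta.\tag{4.6}$$

Set $\delta_0=M^{-1/2}$. Divide $[0,L]$, apart from a remainder, into blocks of a fixed even integer length greater than $2\ell_0$. By (3.1) and Lemma 3.1(i), this length can be chosen to have the following property. If the number of knots in a block satisfies (3.1) with $[l_1,l_2]=[M^{-1/4},M^{1/4}]$, then it can be changed by any amount up to $c_1$ while preserving $\delta_0$-admissibility.

On the event (4.5), at least half of the blocks satisfy $\int K(x;e)^2dx\le C/\varepsilon$. Call these blocks *quiet*.

In this step take $\lambda=\delta_0$, $\tau=0$, any fixed small $\theta$, and $A$ so large that

$$c_2^2A^2-C(A/\varepsilon+\varepsilon^{-2})\ge1,\tag{4.7}$$

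where $C$ is the constant that arises from Lemma 4.2 below. By Lemma 4.3, with probability at least $1-9\varepsilon$, at least $c\alpha L$ blocks have a primed and clean midpoint. We work on this event and (4.5).

Suppose (4.6) fails. Then all spans of $\hat\gamma$ exceed $1-\beta$, or all are less than $1+\beta$. Since their mean is one, at most $C\beta L$ of them lie outside $[M^{-1/4},M^{1/4}]$. Mark these spans and apply Lemma 3.1(iii) with $\delta_0$. This affects at most $C\beta L$ blocks and changes the number of knots by at most $C\beta L$. Restore that number by using at most $C\beta L$ unaffected blocks. We obtain a $\delta_0$-admissible $\gamma^0\in\Gamma$. By Lemma 3.3(iii), (4.5) and the Cauchy–Schwarz inequality,

$$R_{\gamma^0}(y)\le R_{\hat\gamma}(y)+C(\beta/\varepsilon)^{1/2}L.\tag{4.8}$$

For small $\beta$, we can form $\alpha'L$ disjoint pairs of untouched blocks, each consisting of a block with a primed and clean midpoint and a quiet block. Here $\alpha'>0$ does not depend on $\beta$. Treat the pairs in turn. Apply Lemma 3.1(ii) at the midpoint $z$ of the first block, and restore the number of knots in the second.

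Before this change, the spans within the first block are at least $M^{-1/4}>\lambda+2\zeta$. Hence there cannot be $k$ knots within $\zeta$ of both $z$ and $z+\lambda$, and Lemma 3.4 gives $\|s-P_\gamma s\|\ge c_2$ for the current sequence $\gamma$. By Lemma 4.2, Lemma 4.3(iii) and (4.7), each change lowers $R_\gamma(y)$ by at least one. If $C(\beta/\varepsilon)^{1/2}<\alpha'$, this and (4.8) contradict the optimality of $\hat\gamma$. Thus (4.6) holds.

*Step 2.* Apply Lemma 3.1(ii) to $\hat\gamma$ at the given $z$ and $\lambda$. It remains to correct the number of knots by at most $c_1$.

Divide $[0,L]$ into equal intervals of length $\ell\in[\ell_1,2\ell_1]$, where $\ell_1\ge\ell_0$ and $\beta k\ell_1/4\ge3c_0+c_1+2$. Set $q_-=k\ell/(M\delta)$ and $q_+=k\ell/\delta$. By (4.6),

$$q_-\le k\ell(1-\beta/2),\qquad q_+\ge k\ell(1+\beta).$$

The numbers of knots of $\hat\gamma$ in these intervals lie in $[q_--c_0,q_++c_0]$ and have mean $k\ell(1-1/L)$. Hence a proportion at least $c\beta$ of the intervals contain at least $k\ell(1-\beta/4)$ knots, and a proportion at least $c\beta$ contain at most $k\ell(1+\beta/4)$ knots.

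By (4.5), we can choose one interval of each kind, disjoint from each other and from $[z-\ell_0,z+\ell_0]$, on which $\int K(x;e)^2dx\le C\ell_1/(\beta\varepsilon)$. Their total number of knots lies between $2q_-+\beta k\ell/4-c_0$ and $2q_+-\beta k\ell/4+c_0$. By Lemma 3.1(i), this total can be replaced by any integer between $2q_-+2c_0+2$ and $2q_+-2c_0-2$. The required correction is therefore possible. □

### 4.3. Proof of Theorem 2.1

Let $\Lambda$ be the finite set of integer powers of $\kappa$ in $[1/M,2)$. Set $\tau=A^{1/2}$. We will choose $A\ge\max(1/\varepsilon,K_1)$ large in terms of $\varepsilon$, and then $\theta$ small in terms of $A$ and $\varepsilon$.

*Good centers.* Fix $\lambda\in\Lambda$ and a center $z$. Condition on $e^\circ$ and on $z$ being primed and clean. Set $y_r=\eta+h+e^\circ+r\psi$, so that $y=y_\xi$. By Lemma 3.3(ii), Lemma 4.3(iii) and (4.4),

$$|P_\gamma y_r-\pi_z|_z\le CA,\qquad\gamma\in\Gamma,\ |r|\le2.$$

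In view of (4.3), Lemma 4.1 applies to $\mathcal M=\bigcup_{\gamma\in\Gamma}\mathbb G_\gamma$ with $D=CA\theta^{3/2}$. Take $H=\theta^{5/4}$. By Lemma 4.3(ii), (4.1) fails with conditional probability at most $CA\theta^{1/4}$, which is at most $\varepsilon$ for small $\theta$.

Call $z$ *good* for $\lambda$ if it is primed and clean and (4.1) holds for every nearest point. By Lemma 4.3(iv), with probability at least $1-C\varepsilon$, the event in Lemma 4.4 occurs and each $\lambda\in\Lambda$ has at least $c\alpha|I|L$ good centers. These can be taken at least eight apart, with their windows inside the stretched copy of $I$.

On this event, let $(\hat\gamma,\hat\eta)$ be any maximum likelihood estimate, with smallest span $\delta$. Choose $\lambda\in\Lambda$ with $\kappa\delta\le\lambda\le\kappa^2\delta$. By (3.2),

$$\delta<\lambda-2\zeta,\qquad\lambda+2\zeta<\min(M,2)\,\delta.\tag{4.9}$$

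Let $z$ be good for $\lambda$. We show that $\hat\eta$ has a corner near $z$.

*A tight cluster.* Write $P=P_{\hat\gamma}$ and $g=(\hat\eta-\pi_z)/A$. Apply Lemma 4.2 with the sequence $\gamma'$ from Lemma 4.4. Since $\hat\gamma$ is optimal,

$$A^2\|s-Ps\|^2+2A^{3/2}\langle s-Ps,\chi\rangle\le CA/\varepsilon.$$

The inner product is bounded in absolute value, by (4.3) and (4.4). Also, $\hat\eta=P(\eta+e-h)+APs+\tau P\chi$. It follows that

$$\max\big\{\|s-Ps\|^2,\ \langle s-Ps,\chi\rangle,\ |g-Ps|_z\big\}\le C\varepsilon^{-1}A^{-1/2}.$$

Using (2.2), we can therefore choose $A$, independently of $\theta$, so that

$$\|s-Ps\|<c_2,\qquad\langle Ps,\chi\rangle\ge c_3/2,\qquad\int_{W_z}(g-s)^2dx\le\varepsilon_0.\tag{4.10}$$

By Lemma 3.4, there are at least $k$ knots within $\zeta$ of each of $z-\lambda$, $z$ and $z+\lambda$. An interval shorter than $2\delta$ contains at most $2k$ knots. By (4.9), each group therefore has exactly $k$ knots, and no knots lie between the groups.

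Let $t_1\le\dots\le t_k$ be the middle group. Every span with an endpoint in this group is within $2\zeta$ of $\lambda$. By (4.9) again, *replacing the $t_i$ with any $k$ points of $(z-\zeta,z+\zeta)$ leaves the sequence in $\Gamma$.*

All the $t_i$ lie in $(z-\theta^2,z+\theta^2)$. Otherwise, Lemma 3.2 would give $|(Ps)''|\le C\theta^{-2}$ on the support of $\chi$. Then (4.2) would give $\langle Ps,\chi\rangle\le C\theta+o(1)$, contrary to (4.10) for small $\theta$. Thus Lemma 3.5 applies to $g$.

*Exact coincidence.* Suppose that $t_1<t_k$. By Lemma 3.5(ii), the splines $\hat\eta+Ab_iS$, $i=1,k$, belong to $\mathcal M$. Moreover, $|Ab_i\langle S,\psi\rangle|\le CA\theta^2\le H$ for small $\theta$. Hence (4.1) gives

$$-2Ab_i\langle y-\hat\eta,S\rangle\ge A^2b_i^2\big(H^{-1}\langle S,\psi\rangle^2-\|S\|^2\big),\qquad i=1,k.$$

Since $b_1b_k<0$, one of the left sides is nonpositive. Therefore

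$$\langle S,\psi\rangle^2\le H\|S\|^2\le C\theta^{5/4}.\tag{4.11}$$

On the other hand, $0\le S\le1$, $\operatorname{Var}S\le2$, and $S=0$ to the left of $t_1$. On $[t_k,t_+]$,

$$S(x)=\frac{(t_+-t_1)(t_+-x)^k}{(t_+-u)\prod_i(t_+-t_i)}.$$

Thus $S=1+O(\theta)$ on $[z+\theta^2,z+\theta]$, and

$$\int S\psi_0\,dx=\theta^{1/2}\Big(\int_0^1F_1''+O(\theta)\Big)=\theta^{1/2}(-1+O(\theta)).$$

By (2.2), $\langle S,\psi\rangle^2\ge c\theta$. This contradicts (4.11) for small $\theta$.

Hence $t_1=t_k$. By Lemma 3.5(i), the jump of $\hat\eta'$ at this knot is at least $A$ in absolute value, which is $A\sigma L\sqrt{L/n}$ on the original scale. Different good centers give different knots. Since $\varepsilon$ was arbitrary, the theorem follows. □

### 4.4. Proofs of Theorem 2.2 and the corollaries

When $\eta\in C^m[0,1]$, take $a=C\max\{1,(n/N^{2m+1})^{1/2}\}$. This also bounds the rescaled $m$th derivative of $\eta$. Comparison with the Taylor polynomial shows that $|\eta'-\pi_z'|\le Ca$ on $W_z$. By Lemmas 3.2 and 3.3(ii),

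$$|\hat\eta-\eta|+|\hat\eta'-\eta'|\le CK(x;e),\qquad E\,K(x;e)^2\le Ca^2.\tag{4.12}$$

**Proof of Theorem 2.2.** Here $a\to\infty$ and $La^2\asymp nJ^{-2m}$. Let $g^*$ be as in Lemma 3.6(i). After rescaling, $|\eta-g^*|\le Ca$. By the local stability of B-splines and Lemma 3.2, the derivative of $\eta-g^*$ obeys the same bound. Optimality gives

$$\|\eta-\hat\eta\|^2\le\|\eta-g^*\|^2+2\langle e,\hat\eta-g^*\rangle.$$

By (4.12) and summation by parts on each cell, the inner product is at most $C\sum_iw_i(e)K(i;e)=O_P(La)$. Replacing $d\nu$ with $f(x/L)\,dx$ changes each squared norm by at most $C\Delta_n\sum_iK(i;e)^2=o_P(La^2)$. On the original scale, therefore,

$$\mathcal E(\hat\eta)\le\mathcal E(g^*)+o_P(J^{-2m}).$$

Lemma 3.6 now yields $J'(\hat\gamma)/J\to1$ in probability. A knot of multiplicity $r\ge2$ contributes $\lfloor r/2\rfloor\ge r/3$ to $J-J'(\hat\gamma)$, so the theorem follows. □

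**Proof of Corollary 2.1.** For large $J$, the class (2.1) with a ratio bound in $(1,M)$ is nonempty. Perturbing one of its members gives a member of $\Gamma$ with distinct knots. Since $\Gamma$ is convex, such sequences are dense in it. By continuity, a maximizer over them would be a maximum likelihood estimate with no multiple knot. By Theorem 2.1, the probability that one exists tends to zero. □

**Proof of Corollary 2.2.** Square and integrate (4.12), with $a$ bounded, and return to the original scale. The last assertion follows from Theorem 2.1. □

## Appendix A. Proofs of lemmas in Section 3

We use standard properties of B-splines from Chapter 5 of DeVore and Lorentz (1993): the differentiation formula, local and $L_2$ stability, and the existence of a local projector onto $\mathbb G_\gamma$ that is uniformly bounded in $L_\infty$.

**Proof of Lemma 3.1.** Let $u$ and $v$ be nondecreasing $k$-tuples of diameter at most $M\delta$, and set $\ell=v_1-u_k$. Define

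$$u_i'=\max\{u_i+\delta,\ \min(u_1+M\delta,\ u_k+\delta)\}.$$

Then $u_1'\ge u_k$, $u_k'=u_k+\delta$, and $\delta\le u_i'-u_i\le M\delta$. The diameter of $u'$ is $(u_k-u_1-(M-1)\delta)_+$. After $r=\lceil M/(M-1)\rceil$ such steps, we reach a $k$-fold knot at $u_k+r\delta$. Proceeding to the left from $v$ gives a $k$-fold knot at $v_1-r\delta$.

These two knots are $\ell'=\ell-2r\delta$ apart. For any positive integer $j\in[\ell'/(M\delta),\ell'/\delta]$, put $j-1$ equally spaced $k$-fold knots between them. Such a $j$ exists once $\ell$ exceeds a constant. We have then *joined* $u$ to $v$ with all spans in $[\delta,M\delta]$. The number of inserted knots, $k(2r+j-1)$, can be any multiple of $k$ between $k\ell/(M\delta)+C$ and $k\ell/\delta-C$.

For (i), keep the first $k$ and the last $k+i$ knots in $I$, where $0\le i<k$ and $i\equiv q\pmod k$. Delete the other knots in $I$, and join the two $k$-tuples that border the gap. The gap has length $|I|-O(1)$, so the total $q$ is attainable if $c_0$ is large.

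For (ii), keep only the first $k$ and the last $k$ knots in $I$, insert the five prescribed $k$-fold knots, and join across the two outer gaps. The bound $c_1$ follows from (3.1).

For (iii), in each component of $U$, join the first $k$ knots to the last $k$ knots, deleting those in between. If the component contains $0$ or $L$, use $k$ copies of that endpoint on that side instead. For large $\ell_0$, no marked span survives. □

**Proof of Lemma 3.2.** The B-spline coefficients of $g'$ are constant multiples of differences of coefficients of $g$, divided by spans. Spans are at least $1/M$. Each B-spline has values in $[0,1]$ and variation at most two, and boundedly many of them meet $W_z$. This proves the first assertion.

For the second, $g'$ is absolutely continuous on $(x-r,x+r)$, since that interval contains no $k$-fold knot. A second differentiation produces B-splines with $k$ knots, each with coefficient at most $C|g|_z$ divided by the length of its support. Such a support is not contained in $(x-r,x+r)$. If it meets $(x-r/2,x+r/2)$, its length is therefore at least $r/2$. □

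**Proof of Lemma 3.3.** By $L_2$ stability, the Gram matrix for the measure $f(x/L)\,dx$ has its eigenvalues in $[c,C]$. The Gram matrix for $\nu$ has the same band structure, and its entries differ by $O(\Delta_n)$. Its eigenvalues are therefore also bounded away from zero and infinity. By Demko (1977), the entries of the inverse of such a matrix decay exponentially away from the diagonal, with constants depending only on the bandwidth and these bounds. This proves (i).

The coefficient of a B-spline $B$ in the expansion of a polynomial depends only on the polynomial and the knots of $B$. Let $c(B)$ be this coefficient for $\pi_x$, where $x$ is the left endpoint of the support of $B$. Set $\eta_\gamma=\sum_jc(B_j)B_j$. By local stability, $|\eta_\gamma-\pi_z|_z\le Ca$, so $\|\eta-\eta_\gamma\|_\infty\le Ca$. Summation by parts on the $i$th cell gives

$$\Big|\int_{[i-1,i)}uv\,d\nu\Big|\le Cw_i(v)(\sup|u|+\operatorname{Var}u),\tag{A.1}$$

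where the supremum and variation are over that cell. Apply (i) to $\eta-\eta_\gamma+v$. We obtain

$$g:=P_\gamma(\eta+v)=\eta_\gamma+\sum_jd_jB_j,\qquad|d_j|\le CK(x;v)\ \text{ for }x\in\operatorname{supp}B_j.$$

This proves (ii).

For (iii), the B-splines whose supports do not meet $U$ are common to $\gamma$ and $\gamma'$. Let $\tilde g\in\mathbb G_{\gamma'}$ be $\eta_{\gamma'}$ plus the sum of $d_jB_j$ over these B-splines. Then $\tilde g-g$ vanishes beyond a fixed distance from $U$. Moreover, $\tilde g-g$, its derivative, and $\eta-g$ are all $O(K(x;v))$. By (A.1) and the slow variation of $K$,

$$R_{\gamma'}(\eta+v)-R_\gamma(\eta+v)\le\|\tilde g-g\|^2-2\langle\eta-g+v,\tilde g-g\rangle\le C\int_UK(x;v)^2dx.$$

Interchanging $\gamma$ and $\gamma'$ completes the proof. □

**Proof of Lemma 3.4.** By Lemma 3.3(i), $|P_\gamma s|_z\le C$. Suppose fewer than $k$ knots lie within $\zeta$ of $x_0=z+i\lambda$. By Lemma 3.2, for $|x-x_0|\le r<\zeta/2$,

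$$s(x)-P_\gamma s(x)=\text{affine function}-(k/\lambda)|x-x_0|+O(r^2).$$

The Lebesgue $L_2$ norm of this function on that interval is at least $cr^{3/2}-Cr^{5/2}$. Fix a small $r$ and apply (2.2). □

**Proof of Lemma 3.5.** There is a unique polynomial $p$ of degree less than $k$ such that

$$g(x)=\text{polynomial}+[t_1,\dots,t_k]\{p(t)(t-x)_+^k\},\qquad t_-<x<t_+.\tag{A.2}$$

Indeed, the map from $p$ to the functional $F\mapsto[t_1,\dots,t_k](pF)$ is injective, as is seen by choosing $F$ so that $pF$ has degree exactly $k-1$. It therefore maps onto the $k$-dimensional space of Hermite functionals at $t_1,\dots,t_k$. Applied to $(t-x)_+^k$, these functionals give the truncated powers at those knots.

The polynomial piece of $g$ to the left of the cluster, minus the piece to the right, is

$$Tp(x)=[t_1,\dots,t_k]\{p(t)(t-x)^k\}.$$

When all $t_i$ equal $z$ and $p(t)=\sum_ip_i(t-z)^i$, this becomes

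$$T_0p(x)=\sum_{i=0}^{k-1}\binom{k}{i+1}p_i(z-x)^{i+1}.\tag{A.3}$$

Thus $T_0$ is injective, and $T$ is uniformly bounded below when $\varepsilon_0$ is small. The polynomial $p_s$ that represents $s$ at $z$ satisfies $p_s(z)=-2/\lambda$.

Compare $g$ and $s$ on $[z-\lambda/2,z-\lambda/4]$ and $[z+\lambda/4,z+\lambda/2]$, where both are polynomials. This gives $Tp-T_0p_s=O(\varepsilon_0^{1/2})$, and hence $p-p_s=O(\varepsilon_0^{1/2})$, in terms of coefficients about $z$. For small $\varepsilon_0$, we conclude that

$$-3/\lambda\le p\le-1/\lambda\quad\text{on }[t_1,t_k].\tag{A.4}$$

If $t_1=t_k$, then (A.3), centered at $t_1$, shows that $g'$ jumps by $kp(t_1)$. Since $k/\lambda\ge1$, this proves (i).

For (ii), recall that $S(x)=(t_+-t_1)[t_1,\dots,t_k,u,t_+](t-x)_+^k$. Together with (A.2), this gives, on $(t_-,t_+)$,

$$g(x)+bS(x)=\text{polynomial}+[t_1,\dots,t_k,u]\Big\{\Big((t-u)p(t)+b\,\frac{t_+-t_1}{t-t_+}\Big)(t-x)_+^k\Big\}.$$

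The factor in parentheses vanishes at $t=t_i$ when $b$ equals

$$b_i=(t_i-u)\,p(t_i)\,\frac{t_+-t_i}{t_+-t_1}.$$

That factor is then divisible by $t-t_i$, which removes one copy of $t_i$ from the divided difference. The remaining knot $t_+$ of $S$ is simple and already belongs to $\gamma$. Finally, (A.4) and $t_1<u<t_k$ give $b_1>0>b_k$ and the stated bound. □

**Proof of Lemma 3.6.** Divide $[0,1]$ into $d$ equal intervals $I_l$, with left endpoints $x_l$. Let $\epsilon_d$ be the largest oscillation of $f$ or $\eta^{(m)}$ on any of them. We let $J\to\infty$ first, and then $d\to\infty$.

(i) Divide $I_l$ by simple knots into $\lfloor J\phi(x_l)/\sum_i\phi(x_i)\rfloor$ intervals of equal length $h_l$. After stretching, the spans inside $I_l$ tend to $d^{-1}\sum_i\phi(x_i)/\phi(x_l)$. By the hypothesis on $M$, these limits lie strictly inside $[\delta,M\delta]$ for some $\delta\in[1/M,1]$. Apply Lemma 3.1(iii) to the spans that meet an endpoint of some $I_l$, and then use Lemma 3.1(i) to correct the number of knots. This gives $\gamma^*\in\Gamma$. For fixed $d$, only boundedly many intervals of length $O(1/J)$ have been altered.

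On $I_l$, set

$$\tilde\eta(x)=\eta(x)-\eta^{(m)}(x_l)\,h_l^m\,\mathcal B_m(\{(x-x_l)/h_l\})/m!,$$

where braces denote the fractional part. On $I_l$, this is the sum of a spline with the equally spaced knots and a function whose $m$th derivative is bounded by $\epsilon_d$. Let $g^*$ be the image of $\tilde\eta$ under the local projector onto $\mathbb G_{\gamma^*}$. Then $|g^*-\eta|\le CJ^{-m}$ everywhere, and $|g^*-\tilde\eta|\le C\epsilon_dJ^{-m}$ outside a set of measure $O(1/J)$. Hence

$$\mathcal E(g^*)\le(1+C\epsilon_d+o(1))\,D_m\sum_ld^{-1}\phi(x_l)^{2m+1}h_l^{2m}.$$

The sum is asymptotic to $J^{-2m}\big(d^{-1}\sum_l\phi(x_l)\big)^{2m+1}$, which proves (i).

(ii) We use the following result of Zhensykbaev (1977, 1978). Consider the 1-periodic functions with $\int_0^1(F^{(m)})^2\le1$. Among all quadrature formulas that use $F$ and $F'$ at $q$ nodes, the rectangle rule has the smallest worst-case error, namely $D_m^{1/2}q^{-m}$. (The first paper treats function values. The second shows that adding first derivatives does not change the best formula.)

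By Hilbert space duality, for any $q$ distinct nodes, some $F$ in this class has double zeros at the nodes and satisfies $\int_0^1F\ge D_m^{1/2}q^{-m}$. By compactness in $C^{m-1}$ and Rolle's theorem, the nodes may also coalesce. A group of $j$ nodes then gives a zero of order $\min(2j,m)$.

Let $q_l$ be $m$ plus the contribution to $J'(\gamma)$ of the knots in the interior of $I_l$. By (3.1), $q_l\le CJ/d$ for large $J$. Apply the preceding result on $I_l$, with its endpoints identified. We obtain a function $F$ that vanishes to order $m$ at the endpoints, vanishes at each interior knot to the order of its multiplicity, and satisfies

$$\int_{I_l}(F^{(m)})^2\le1,\qquad\int_{I_l}F\ge D_m^{1/2}d^{-m-1/2}q_l^{-m}.$$

Every subinterval of length $C/J$ contains $m$ zeros of $F$, counted with multiplicity. Rolle's theorem and the Cauchy–Schwarz inequality therefore give $\int|F|\le Cd^{-1/2}J^{-m}\le C\int F$. Integrating by parts, we get

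$$\Big(\int_{I_l}(\eta-g)^2\Big)^{1/2}\ge\Big|\int_{I_l}(\eta-g)F^{(m)}\Big|=\Big|\int_{I_l}\eta^{(m)}F\Big|\ge\big(|\eta^{(m)}(x_l)|-C\epsilon_d\big)\int_{I_l}F.$$

Since $\sum_lq_l\le J'(\gamma)+dm$, Hölder's inequality yields

$$\mathcal E(g)\ge(1-C\epsilon_d)D_m\sum_l\frac{(\phi(x_l)/d)^{2m+1}}{q_l^{2m}}\ge(1-C\epsilon_d)D_m\frac{\big(\sum_l\phi(x_l)/d\big)^{2m+1}}{(J'(\gamma)+dm)^{2m}}.$$

As $J'(\gamma)\ge J/2$, this proves (ii). □
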